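\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\SC}{SC}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{A Short Proof of Median Distortion 4\\ Under Metric Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anshelevich and Postl proved that when agent costs form a metric, a randomized mechanism that sees only rankings can achieve median distortion at most 4. Their mechanism, Uncovered Set Min-Cover, solves a linear program. We give a short, self-contained proof that uses no linear program, duality theorem, or equilibrium: discard some alternatives by a counting test, and let a random agent choose among the rest. If social cost is the $k$-th smallest of $n$ agent costs, for a known $k>n/2$, this mechanism has distortion at most $5-2k/n$. This is below 4 for the (upper) median. It is also below $5-2\beta$ for the $\beta$-percentile objective with $1/2\le\beta<1$, which matches a recent lower bound. The same outline, with one short induction added, proves the theorem for Uncovered Set Min-Cover itself, in its sharpened form $4-1/m$ for $m$ alternatives.
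\end{abstract}

\section{Introduction}

A social choice mechanism turns the rankings of many agents into one decision. In the utilitarian view, each ranking summarizes numerical costs that the mechanism never sees. The mechanism is judged by its \emph{distortion} \cite{PR}: the worst-case ratio between the social cost of its choice and that of the best alternative. When the hidden costs are distances in a metric space, constant distortion is possible \cite{ABP}.

One natural measure of social cost is the cost of the median agent. For this objective, the best deterministic mechanisms have distortion 5 \cite{ABP}. Anshelevich and Postl \cite[Theorem 16]{AP} showed that randomization brings this down to 4, using a mechanism called Uncovered Set Min-Cover. Their proof imports two distortion bounds from \cite{ABP}, analyzes a linear program through its dual, and then extends the analysis to alternatives outside the uncovered set.

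Our goal is a simpler proof. More than half of the agents lie within the optimal median cost of the optimal alternative, so a random dictator picks a good alternative more than half of the time. The only danger is that one of the other agents picks a very bad one. We show that all very bad alternatives can be removed in advance without losing the good majority. The agents' own votes then supply the distribution that was previously obtained by optimization.

\subsection{Our Contributions}

Table~\ref{tab} summarizes the results. All metric reasoning for the median is contained in one chain of inequalities (Lemma~\ref{lem:metric}). From it we derive two theorems, independently of each other.

First, we define \emph{Shortlist Dictatorship} and prove that it has median distortion at most $4-1/n$ (Theorem~\ref{thm:short}). Beyond Lemma~\ref{lem:metric}, the proof needs only one extremal choice. The mechanism is explicit and runs in time $O(nm^2)$. With its threshold set according to $\beta\in[1/2,1)$, it has $\beta$-percentile distortion below $5-2\beta$. This is the best possible constant, and it closes the gap left open in \cite{KKKM}.

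Second, we prove the theorem of Anshelevich and Postl for their own mechanism, for every optimal solution of its linear program (Theorem~\ref{thm:cover}). The argument has the same outline, and a one-paragraph induction takes the place of duality. It gives the sharper bound $4-1/m$ of \cite{KKKM} at no extra cost.

For completeness, Section~\ref{sec:sum} gives a direct proof of the principal result of \cite{AP} for the sum objective, the tight bound for randomized dictatorship. No upper bound in this paper relies on a cited result.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|l|}
\hline
Mechanism & Median & $\beta$-percentile & Main tools\\ \hline
Min-Cover \cite{AP} & $4$ & & bounds of \cite{ABP}, LP duality\\ \hline
Game equilibria \cite{KKKM} & $4-\frac1m$ & $\min\{4-\frac1m,\,6-3\beta\}$ & zero-sum games, girth bounds\\ \hline
Shortlist (Theorem~\ref{thm:short}) & $4-\frac1n$ & $5-2\beta$ & one extremal choice\\ \hline
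Min-Cover (Theorem~\ref{thm:cover}) & $4-\frac1m$ & $4-\frac1m$ & extremal choice, induction\\ \hline
Lower bound \cite{KKKM} & $4$ & $5-2\beta$ & \\ \hline
\end{tabular}
\caption{Distortion bounds for $n$ agents, $m$ alternatives, and $1/2\le\beta<1$. The lower bounds are approached as $n$ and $m$ grow.}
\label{tab}
\end{table}

\subsection{Related Work}

Anshelevich et al.\ \cite{ABP} introduced metric distortion. They proved the median bounds of 3 for an alternative that pairwise defeats the optimum and 5 for a member of the uncovered set \cite{Miller}. Kizilkaya and Kempe \cite{KK} proved the bound of 5 for Plurality Veto. Lemma~\ref{lem:metric} is a compact form of this kind of estimate. The plan of paying 3 at least half of the time and 5 otherwise is due to \cite{AP}.

The closest recent work is by Kizilkaya, Kalayci, Kempe, and Micha \cite{KKKM}. They identify Uncovered Set Min-Cover with an equilibrium strategy of a zero-sum game and improve its bound to $4-1/m$. They also prove the bound of 4 for the equilibrium of the classical tournament game \cite{LLL}. For percentiles, they prove the lower bound $5-2\beta$ and the upper bound $6-3\beta$. Under a special case of the Caccetta--H\"aggkvist conjecture, their upper bound becomes $3+2/\lfloor 1/(1-\beta)\rfloor$. Their mechanisms use only pairwise vote counts. Ours uses more, so it has no bearing on that conjecture.

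The idea of running randomized dictatorship on a filtered set comes from Charikar, Ramakrishnan, Wang, and Wu \cite{CRWW}. They apply it to the weighted uncovered set of \cite{MW}, for the sum objective. Their analysis also considers the agents who prefer the optimum to all distant alternatives. What is new here, as far as we know, is the filter: \emph{one and the same} coalition must witness all the comparisons in a covering. This lets us reason about how that coalition votes.

Our extremal choices follow Landau's proof that every tournament has a king \cite{Landau}. The induction in Lemma~\ref{lem:half} is in the style of Owen's proof of the minimax theorem \cite{Owen}. The sum bound of 3 for randomized dictatorship is due to \cite{AP} and \cite{FFG}, and Section~\ref{sec:sum} only streamlines the usual triangle-inequality argument.

\section{Preliminaries}

\paragraph{Ordinal Preferences.} There is a set $N$ of $n$ agents and a set $M$ of $m$ alternatives. Agent $i$ has a strict ranking $\succ_i$ of $M$, and $Y\succeq_i Z$ means that $Y\succ_i Z$ or $Y=Z$. A randomized mechanism maps the rankings to a distribution $p$ on $M$. For $F\subseteq M$, we write $p(F)=\sum_{Y\in F}p(Y)$. \emph{Randomized dictatorship} returns the top choice of a uniformly random agent.

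\paragraph{Metric Costs.} Costs are given by a pseudo-metric $d$ on $N\cup M$ that is \emph{consistent} with the rankings: $Y\succeq_i Z$ implies $d(i,Y)\le d(i,Z)$. The mechanism does not know $d$.

\paragraph{Social Cost and Distortion.} Fix an integer $k$ with $n/2<k\le n$, and let $\cost(Y)$ be the $k$-th smallest of the numbers $d(i,Y)$, $i\in N$. The \emph{median} objective is the case $k=\lfloor n/2\rfloor+1$, as in \cite{AP,KKKM}. The \emph{$\beta$-percentile} objective, for $1/2\le\beta<1$, is the case $k=\lfloor\beta n\rfloor+1$. A mechanism has distortion at most $\lambda$ if, for all rankings and all consistent $d$,
\[
\sum_{Y\in M}p(Y)\cost(Y)\le\lambda\min_{X\in M}\cost(X).
\]
Sum distortion is defined in the same way from $\SC(Y)=\sum_{i\in N}d(i,Y)$.

A \emph{quorum} is a set of at least $k$ agents. Since $k>n/2$, a quorum meets every set of at least $n/2$ agents. We say that a set of agents \emph{prefers $W$ to $F$} if each of its members ranks $W$ strictly above every alternative in $F$.

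\paragraph{Example.} Place $k$ agents at an alternative $W$ and $n-k\ge1$ agents at an alternative $Y$, with $d(W,Y)=1$. Then $\cost(W)=0$ and $\cost(Y)=1$. Randomized dictatorship sometimes returns $Y$, so its distortion is unbounded. Some alternatives must therefore be ruled out entirely.

\section{Median Agent Cost}

\subsection{General Metric Spaces}

We first record the known lower bound. It serves only to show that our constant is optimal.

\begin{thm}[{\cite[Theorem A]{KKKM}}]\label{thm:lower}
For each $\beta\in[1/2,1)$, every randomized mechanism has $\beta$-percentile distortion at least $5-2\beta$, in the worst case over all numbers of agents and alternatives.
\end{thm}

For the upper bounds, fix a consistent metric $d$. Let $X$ be an optimal alternative, let $r=\cost(X)$, and define
\[
B=\{i\in N: d(i,X)\le r\},\qquad F=\{Y\in M: d(X,Y)>2r\}.
\]
Thus $B$ is a quorum, and $F$ is the set of \emph{far} alternatives. Call $Y$ \emph{linked} if $Y\succeq_j Z\succeq_i X$ for some $Z\in M$ and some $i,j\in B$.

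\begin{lem}\label{lem:metric}
The quorum $B$ prefers $X$ to $F$. Moreover, a distribution $p$ supported on linked alternatives has expected cost at most $(3+2p(F))\,r$.
\end{lem}
\begin{proof}
If $j\in B$ and $Y\succeq_j Z$, then
\begin{equation}\label{eq:step}
d(X,Y)\le r+d(j,Y)\le r+d(j,Z)\le 2r+d(X,Z).
\end{equation}
Taking $Z=X$ gives the first claim. Applying \eqref{eq:step} twice gives $d(X,Y)\le4r$ for every linked $Y$. Finally, $\cost(Y)\le r+d(X,Y)$, since all of $B$ lies within that distance of $Y$. So a linked alternative costs at most $5r$, and an alternative outside $F$ costs at most $3r$.
\end{proof}

To obtain distortion 4, it therefore suffices to select only linked alternatives and to keep $p(F)\le1/2$.

\subsection{Shortlist Dictatorship}

For each alternative $Y$, let
\[
D(Y)=\{Y\}\cup\{Z\in M:\text{at least $k$ agents rank $Y$ above $Z$}\}.
\]
We say that $V$ \emph{eliminates} $Y$ if a single quorum prefers $V$ to the whole set $D(Y)$.

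\begin{algorithm}[h]
\caption{Shortlist Dictatorship}
\begin{algorithmic}
\REQUIRE The rankings and the threshold $k$
\ENSURE A random alternative
\STATE $S\gets$ the alternatives that are not eliminated by any $V\in M$
\STATE $i\gets$ a uniformly random agent
\RETURN the favorite alternative of $i$ in $S$
\end{algorithmic}
\end{algorithm}

To test whether $V$ eliminates $Y$, count the agents who rank $V$ above their favorite member of $D(Y)$. The sets $D(Y)$, these favorites, and all the counts can be computed in time $O(nm^2)$.

The next lemma is the key step. Applied to the empty set, it also shows that $S\neq\emptyset$.

\begin{lem}\label{lem:short}
Let $H\subseteq M$. If some quorum prefers some alternative to $H$, then some quorum prefers a member of $S$ to $H$.
\end{lem}
\begin{proof}
Among the alternatives that some quorum prefers to $H$, choose $W$ with $|D(W)|$ largest. Note that $H\subseteq D(W)$. Suppose that a quorum prefers some $V$ to $D(W)$. Then this quorum prefers $V$ to $H$. Also $D(V)\supseteq D(W)\cup\{V\}$ and $V\notin D(W)$, which contradicts the choice of $W$. Hence $W\in S$.
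\end{proof}

\begin{thm}\label{thm:short}
For $n/2<k\le n$, Shortlist Dictatorship with threshold $k$ has distortion at most $5-2k/n$ for the $k$-th smallest cost. In particular, its median distortion is at most $4-1/n$.
\end{thm}
\begin{proof}
Let $Y\in S$. Since $X$ does not eliminate $Y$, there are $i\in B$ and $Z\in D(Y)$ with $Z\succeq_i X$. At least $k$ agents $j$ have $Y\succeq_j Z$, and one of them lies in $B$. So $Y$ is linked.

By Lemmas~\ref{lem:metric} and~\ref{lem:short}, some quorum prefers a member of $S$ to $F$. No agent in this quorum has her favorite member of $S$ in $F$, so $p(F)\le1-k/n$. Lemma~\ref{lem:metric} now bounds the distortion by $3+2(1-k/n)$. For the median, $2k\ge n+1$.
\end{proof}

This completes the proof that median distortion 4 is achievable. For the $\beta$-percentile objective we have $k>\beta n$, so the bound is below $5-2\beta$. Together with Theorem~\ref{thm:lower}, this shows that the optimal randomized distortion is exactly $5-2\beta$ for each $\beta\in[1/2,1)$.

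\subsection{Uncovered Set Min-Cover}

We now treat the original mechanism. As in \cite{AP}, form the majority tournament: $Y\to Z$ if more than half of the agents rank $Y$ above $Z$, with ties oriented arbitrarily. The \emph{uncovered set} $U$ consists of the alternatives that reach every other alternative along at most two edges. For a distribution $p$, let $\pi_p(Y)=\sum_{Z:\,Y\to Z}p(Z)$. Uncovered Set Min-Cover returns any distribution $p$ on $U$ that minimizes $\max_{Y\in U}\pi_p(Y)$.

\begin{thm}[\cite{AP}, as sharpened in \cite{KKKM}]\label{thm:cover}
For every $k$ with $n/2<k\le n$, and in particular for the median, Uncovered Set Min-Cover has distortion at most $4-1/m$.
\end{thm}

Put $c=\frac12(1-\frac1m)$. We need one lemma to bound the minimum.

\begin{lem}\label{lem:half}
Every nonempty $T\subseteq M$ carries a distribution $p$ with $\pi_p(Y)\le c$ for all $Y\in T$.
\end{lem}
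\begin{proof}
We use induction on $|T|$, the case $|T|=1$ being trivial. Let $p$ minimize $v=\max_{Y\in T}\pi_p(Y)$, and suppose that $v>c$. Each pair of distinct alternatives carries exactly one edge, so
\[
\sum_{Y\in T}p(Y)\,\pi_p(Y)=\frac12\Bigl(1-\sum_{Y\in T}p(Y)^2\Bigr)\le c.
\]
Hence $\pi_p(Y)\le c$ for some $Y\in T$. Let $q$ be the distribution given by induction for $T\setminus\{Y\}$, and let $0<\epsilon<v-c$. For the mixture $(1-\epsilon)p+\epsilon q$, the value of $\pi$ is at most $c+\epsilon<v$ at $Y$, and at most $(1-\epsilon)v+\epsilon c<v$ elsewhere in $T$. This contradicts the choice of $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
At least $n/2$ agents agree with each edge, and one of them lies in $B$. So every member of $U$ is linked.

By Lemma~\ref{lem:metric}, $X$ has an edge to every member of $F$. Among the alternatives with this property, choose $W$ of largest out-degree. If $W$ failed to reach some $V\ne W$ along at most two edges, then $V$ would have edges to $W$ and to all out-neighbors of $W$, contradicting this choice. Hence $W\in U$. (In particular, $U\ne\emptyset$.) Lemma~\ref{lem:half} with $T=U$ shows that the mechanism's distribution satisfies $p(F)\le\pi_p(W)\le c$. By Lemma~\ref{lem:metric}, the distortion is at most $3+2c=4-1/m$.
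\end{proof}

\section{Distortion of the Sum of Agent Costs}\label{sec:sum}

Let $Y^*$ be the set of agents who rank $Y$ first, and let $w$ be the smallest positive value of $|Y^*|$. For $\alpha\in[0,1]$, a metric is \emph{$\alpha$-decisive} if each agent's cost for her first choice is at most $\alpha$ times her cost for her second. If all agents have the same first choice, randomized dictatorship has distortion 1. The formula below does not cover that trivial case, so we exclude it. Then $w\le n/2$.

\begin{thm}[{\cite[Theorem 5]{AP}}]\label{thm:sum}
If the metric is $\alpha$-decisive and the agents do not all have the same first choice, then randomized dictatorship has sum distortion at most $2+\alpha-2w/n$. This is tight for all $\alpha$ and all $1\le w\le n/2$.
\end{thm}
\begin{proof}
Let $X$ minimize $\SC$, and write $x_i=d(i,X)$ and $s_Y=\sum_{i\in Y^*}x_i$. Take $Y\neq X$ and $i\in Y^*$. Decisiveness gives $d(j,Y)\le\alpha x_j$ for $j\in Y^*$. For $j\notin Y^*$, the path $j,X,i,Y$ gives $d(j,Y)\le x_j+(1+\alpha)x_i$. Summing over $i\in Y^*$ and $j\in N$,
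\begin{align*}
|Y^*|\SC(Y)&\le \alpha|Y^*|s_Y+|Y^*|\bigl(\SC(X)-s_Y\bigr)+(1+\alpha)(n-|Y^*|)s_Y\\
&\le |Y^*|\SC(X)+\bigl((1+\alpha)n-2w\bigr)s_Y.
\end{align*}
The final bound also holds when $Y^*$ is empty, and it holds for $Y=X$ because $2w\le n$. Now sum over $Y$, use $\sum_Y s_Y=\SC(X)$, and divide by $n$.

For tightness we use the example of \cite{AP}. On a line, put $X$ and $n-w$ agents at $0$, put $W$ at $1+\alpha$, and put $w$ agents who rank $W$ first at $1$. Then $\SC(X)=w$ and $\SC(W)=\alpha w+(1+\alpha)(n-w)$. The expected cost is $(2+\alpha-2w/n)\SC(X)$.
\end{proof}

\section{Conclusion}

Median distortion 4 follows from one chain of triangle inequalities and one extremal choice. Once covering is required to be witnessed by a single majority, a random dictator can replace the linear program. Raising the size of that majority gives the optimal constant for every percentile $\beta\in[1/2,1)$.

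Two questions remain. The shortlist depends on the percentile, and we do not know whether one mechanism can achieve $5-2\beta$ for all $\beta$ at once. For a fixed number of alternatives, there is also still a gap between the median upper bound $4-1/m$ and the lower bounds of \cite{KKKM}, which are $4-3/m$ for odd $m$ and $4-4/m$ for even $m$.

\end{document}
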